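# Hardy Space Bounds for Index-Matched Dielectric Mirrors Are Sharp up to a Delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the approximation of a complex target, on finitely many compact intervals of positive frequencies, by reflection coefficients of mirrors. The mirrors consist of arbitrarily many layers of two lossless, non-dispersive materials. Constrained Hardy space approximation gives a lower bound for the uniform error. Suppose that the indices of the ambient medium and the substrate lie between those of the two materials. We prove that for every $\epsilon>0$ there is a constant group delay, independent of the target, such that mirrors come within $\epsilon$ of the bound once this extra delay is allowed. In particular, every continuous target of modulus at most one can be approximated up to a delay, however small the contrast. Both statements are equivalent to the condition on the indices. Under this condition, the error for analytic unimodular targets decays exponentially with the delay, and the least thickness giving an $L^2$ error $\epsilon$ has order $\log(1/\epsilon)$.

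## 1 Introduction

Let $\mathbb C^+$ be the upper half-plane. Let $\mathcal S$ be the set of $f\in H^\infty(\mathbb C^+)$ with $|f|\le1$ that are real symmetric, $f(-\bar\omega)=\overline{f(\omega)}$. Fix material indices $0<n_1<n_2$, an ambient index $n_0>0$ and a substrate index $n_s>0$.

A *mirror* of thickness $L\ge0$ is a step function $n$ with finitely many steps that equals $n_0$ for $x<0$, equals $n_s$ for $x>L$, and takes values in $\{n_1,n_2\}$ in between. Its reflection coefficient $R_n\in\mathcal S$ is defined by the solution of $u''+\omega^2n^2u=0$ that is a multiple of $e^{i\omega n_sx}$ for $x>L$ and satisfies
$$u=e^{i\omega n_0x}+R_n(\omega)e^{-i\omega n_0x},\qquad x<0.$$

Throughout, $K\subset(0,\infty)$ is a finite union of compact intervals of positive length, and $\|\cdot\|_K$ is the norm of $L^\infty(K)$. A *target* is a function $\phi\in C(K)$ with $|\phi|\le1$. For $T\ge0$ we compare
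$$E_T(\phi)=\inf\{\|R_n-e^{i\omega T}\phi\|_K:\ n\text{ a mirror}\}$$
with
$$\tau_T(\phi)=\min\{\|f-e^{i\omega T}\phi\|_K:\ f\in\mathcal S\}.\tag{H}$$
The factor $e^{i\omega T}$ delays a reflected pulse without changing its shape.

Problem (H) was studied by Schneck [12, 13] for the design of dispersion compensating mirrors. No usable description of the set of all $R_n$ was available, so he used $\tau_T\le E_T$ as an a priori bound. This leaves open how much is lost when mirrors are replaced by arbitrary causal, passive responses.

Several neighbouring questions have been treated. Tikhonravov studied synthesis problems for amplitude and phase and the constraints imposed by analyticity [16, 17] (we have not been able to consult the text of [16]). Hager, Rostamian and Wang [7] construct broadband nonreflecting coatings when the materials can be chosen. Kats [9] derives from a sum rule a lower bound for the thickness of a mirror of given reflectance. Fourier methods approximate a given reflectance numerically [2], and the free phase can then be used to reduce the index contrast [3]. We know of no earlier approximation theorem that prescribes both amplitude and phase, up to a delay, within an arbitrarily narrow range of indices.

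The phase is the difficulty. In the single-scattering approximation, $R_n(\omega)/\omega$ is essentially the Fourier transform of $\log n$. The target then fixes a band-pass component of $\log n$, and a delay only translates that component. In that model a delay cannot make up for low contrast. Our construction depends on multiple scattering. A front section that reflects strongly only outside $K$ is transparent but dispersive on $K$. It spreads a pulse so much that a weak grating can reflect it.

We call the indices *matched* if $n_0,n_s\in[n_1,n_2]$. Our main results are the following.

(i) For all indices, $E_T(\phi)>\tau_T(\phi)$ whenever $\tau_T(\phi)>0$.

(ii) The indices are matched if and only if for each $\epsilon>0$ there is $T_0$ with $E_{T+T_0}(\phi)\le\tau_T(\phi)+\epsilon$ for all $T$ and all targets. They are also matched if and only if every target can be approximated up to a delay.

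(iii) For matched indices, $E_T(\phi)$ decays exponentially if $\phi$ is analytic and, on each component of $K$, either $|\phi|\equiv1$ or $|\phi|<1$.

Section 2 contains (i) and the other negative results. In Section 3 we estimate an index profile in terms of its reflection coefficient. We prove (ii) in Section 4, and (iii) with the thickness estimate in Section 5. Section 6 contains concluding remarks.

## 2 Lower Bounds and Obstructions

For $\kappa>0$ let $\mu=\mu(\kappa)$ be the harmonic measure of $K\cup-K$ at $i\kappa$. For real symmetric $f\in H^\infty(\mathbb C^+)$, the two-constants theorem gives
$$|f(i\kappa)|\le\|f\|_K^{\mu}\,\|f\|_\infty^{1-\mu}.\tag{1}$$

**Theorem 1.** *Let $\phi$ be a target.*

(a) *If $\tau_T(\phi)>0$, then $E_T(\phi)>\tau_T(\phi)$.*

(b) *We have $E_T(1)>0=\tau_T(1)$ for all $T$. If $\inf_TE_T(1)=0$ and $E_0(0)=0$, then the indices are matched.*

(c) *If $n_0<\underline n=\min(n_1,n_s)$, then for every $\kappa>0$*
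$$\liminf_{T\to\infty}E_T(\phi)\ge\Big(\frac{\underline n-n_0}{\underline n+n_0}\Big)^{1/\mu(\kappa)}.$$

We need two elementary facts.

**Lemma 2.** *Let $n$ be a mirror of thickness $L$. With constants independent of $n$, the following hold.*

(a) *$R_n(i\kappa)=(n_0-Y)/(n_0+Y)$, where $Y\in\operatorname{conv}\{n_1,n_2,n_s\}$ and $\operatorname{dist}(Y,[n_1,n_2])\le Ce^{-\kappa n_1L}$.*

(b) *$1-|R_n|^2\ge ce^{-CL}$ on $K$.*

*Proof.* For $\omega=i\kappa$, the function $Y(x)=-u'/(\kappa u)$ solves $Y'=\kappa(Y^2-n^2)$ with $Y(L)=n_s$. As $x$ decreases, $[n_1,n_2]$ is invariant, and the distance to it decays at rate at least $\kappa n_1$. This gives (a) with $Y=Y(0)$. Part (b) follows from Gronwall's inequality and the flux identity $n_0(1-|R_n|^2)=n_s|u(L)|^2$. □

*Proof of Theorem 1.* (a) Absorb $e^{i\omega T}$ into $\phi$ and suppose that $E_0(\phi)=\tau_0(\phi)>0$. A minimizing sequence of reflection coefficients has a subsequence converging weakly* and locally uniformly to a solution $f^*$ of (H). Lemma 2(a) gives $\sup_\kappa|f^*(i\kappa)|<1$.

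Extend $\phi$ symmetrically to $K\cup-K$ and pass to the disk by $(1+i\omega)/(1-i\omega)$. By symmetrization, $f^*$ is also optimal without the symmetry constraint. Equations (4) and (5) of [13] provide a nonzero $\ell\in H^1$ such that $\operatorname{Re}\int(f-f^*)\ell\le0$ for every measurable $f$ with $|f|\le1$ that agrees with $f^*$ on the band. Hence $f^*\ell=|\ell|$ a.e. on an arc around $-1$, the image of $\infty$.

An $H^1$ function that is real on an arc extends analytically across it, and so does its inner factor [4, Section II.6]. The inner factor of $f^*$ divides that of $f^*\ell$, so it extends too. The outer factor of $f^*$ extends because $|f^*|=1$ on the arc. Thus $|f^*(i\kappa)|\to1$ as $\kappa\to\infty$, a contradiction.

(b) Suppose that $\|R_j-e^{i\omega T_j}\|_K\to0$ for a sequence of mirrors, with $T_j\to T\in[0,\infty]$. The thicknesses tend to infinity by Lemma 2(b), and $R_j(i\kappa)\to e^{-\kappa T}$ by (1). Lemma 2(a) gives
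$$n_0\tanh(\kappa T/2)\in[n_1,n_2]\qquad\text{for all }\kappa>0.$$
This forces $T=\infty$ and $n_0\in[n_1,n_2]$.

Suppose in addition that $E_0(0)=0$. The reflection coefficient seen from the substrate has the same modulus as $R_n$ on $\mathbb R$. By (1), its value at $i$ can be made arbitrarily small. Lemma 2(a), with $n_0$ and $n_s$ interchanged, gives $n_s\in[n_1,n_2]$.

(c) Choose $T_j\to\infty$ and mirrors whose errors tend to the lower limit $E$. Let $f$ be a weak* limit point of their reflection coefficients. Since $e^{i\omega T_j}\phi\to0$ weakly*, we have $\|f\|_K\le E$. Lemma 2(a) gives $|f(i\kappa)|\ge(\underline n-n_0)/(\underline n+n_0)$. Now apply (1). □

## 3 Estimates for the Index Profile

After rescaling $x$, we assume from now on that $K\subset(0,\pi/2)$, and we put $z=e^{i\omega}$. Functions on the unit circle are taken to have real Fourier coefficients $\hat u(l)$. We therefore specify them, and their supports, only for $0\le\omega\le\pi$. Norms on the circle refer to normalized measure.

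Suppose that a structure has reflection coefficient $v$ relative to a medium of index $\nu$. Put in front of it a layer of that medium of thickness $d$, and then a half-space of index $\nu'$. The reflection coefficient becomes
$$\frac{\gamma+e^{2i\omega\nu d}v}{1+\gamma e^{2i\omega\nu d}v},\qquad\gamma=\frac{\nu'-\nu}{\nu'+\nu}.\tag{2}$$
We use layers with $\nu d=1/2$, and for the moment we allow arbitrary indices.

A *chain* is a finitely supported sequence $\gamma:\mathbb Z\to(-1,1)$ of interface coefficients. If it is entered from the index $\nu$, the index behind interface $k$ is
$$\nu e^{-2S_k},\qquad S_k=\sum_{j\le k}\operatorname{artanh}\gamma_j.$$
With $j$ increasing from left to right, write
$$\prod_{j\le k}\frac1{\sqrt{1-\gamma_j^2}}\begin{pmatrix}1&\gamma_jz^j\\\gamma_jz^{-j}&1\end{pmatrix}=\begin{pmatrix}\bar a_k&b_k\\\bar b_k&a_k\end{pmatrix},\qquad|z|=1,$$
and omit the subscript for the full product. By (2), the reflection coefficient of the chain, referred to position $0$, is $r=b/a$. If a structure with reflection coefficient $v$, also referred to $0$, stands behind the chain, the total is
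$$\frac{\bar av+b}{\bar bv+a}.\tag{3}$$

We use the following facts from [15, Lecture 1, Lemmas 1–4 and Theorem 1]. The map $\gamma\mapsto b$ is a bijection from chains onto real Laurent polynomials. The extreme degrees of $b$ are the ends of the support of $\gamma$. The function $a$ is the outer polynomial with $|a|^2=1+|b|^2$ and $a(0)>0$. A unit shift multiplies $b$ by $z$, and the reversed chain $(-\gamma_{-k})_k$ corresponds to $-\bar b$.

For a function $r$ with $\|r\|_\infty<1$, define the Hankel operator $H_k$ on the functions in $H^2$ with real coefficients by
$$\langle H_ku_1,u_2\rangle=\widehat{ru_1u_2}(k).$$
It is self-adjoint, has matrix $(\hat r(k-i-j))_{i,j\ge0}$, and has norm at most $\|r\|_\infty$. Put
$$x_k=(I-H_k^2)^{-1}1,\qquad y_k=H_kx_k,\qquad X_k=x_k(0).$$
If $|r|\le1-\eta$, then $1\le X_k\le\|x_k\|_2\le1/\eta$.

The next lemma is a form of the discrete Marchenko equation, cf. [5].

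**Lemma 3.** *For a chain, let $g_k=z^k\bar b_k/a_k$. Then*
$$g_k=\frac{\gamma_k+zg_{k-1}}{1+\gamma_kzg_{k-1}},\qquad y_k=g_kx_k,\qquad X_{k-1}=(1-\gamma_k^2)X_k,\tag{4}$$
$$\sinh S_k=X_k^{-1/2}\sum_{j\ge0}\hat x_k(j)\sum_{l\le k-j}\hat r(l).\tag{5}$$

*Proof.* The matrix product gives the recursion for $g_k$, as well as $a_k(0)^{-2}=\prod_{j\le k}(1-\gamma_j^2)$ and $b_k(1)=\sinh S_k$. Let $f_{k+1}$ be the reflection coefficient of $(\gamma_{k+1+j})_{j\ge0}$. Both $f_{k+1}$ and $g_k$ are analytic with modulus less than one on the closed disk. So $\Delta=a_k(1+zf_{k+1}g_k)$ has no zeros there.

Formula (3) with $v=z^{k+1}f_{k+1}$ gives
$$ra_k=b_k+z^{k+1}f_{k+1}/\Delta,\qquad rg_ka_k=z^k\bar a_k-z^k/\Delta.$$
Comparing coefficients of degree at most $k$, we find $H_ka_k=g_ka_k$ and $H_k(g_ka_k)=a_k-1/a_k(0)$. Hence $x_k=a_k(0)a_k$, which proves (4). The double sum in (5) is $y_k(1)=a_k(0)\sinh S_k$. □

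Let $\mathcal R$ be the set of smooth $r$ with $|r|<1$ that vanish at $z=1$. For $r\in\mathcal R$ put $s=r/(1-z)$, and let $a$ be the outer function with $|a|^{-2}=1-|r|^2$ and $a(0)>0$. Define $\gamma_k(r)$ and $S_k(r)$ by
$$\gamma_k=y_k(0)/X_k,\qquad\sinh S_k=X_k^{-1/2}\,\widehat{sx_k}(k).\tag{6}$$
By Lemma 3, this is consistent for chains with $S_\infty=0$. We also write
$$d_k(u)=\operatorname{dist}_{L^\infty}(u,z^{k+1}H^\infty)\le\min\Big(\|u\|_\infty,\ \sum_{l\le k}|\hat u(l)|\Big).$$

**Lemma 4.** (a) *If $r,r'\in\mathcal R$ and $|r|,|r'|\le1-\eta$, then*
$$|S_k(r)-S_k(r')|\le(6\|s\|_2+1)\,\eta^{-3}\,d_k(s-s').$$

(b) *Every $r\in\mathcal R$ is a $C^\infty$ limit of reflection coefficients of chains with $S_\infty=0$. Along this sequence $x_k,y_k$ converge in $H^2$ and $\gamma_k,S_k$ converge, all uniformly in $k$. If $r\in z^{-P}H^\infty$, the chains can be taken with support in $k\ge-P$.*

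*Proof.* Write $d=d_k(s-s')$. Then $\|H_k-H_k'\|\le2d$, and the resolvent identity gives $\|x_k-x_k'\|_2\le4\eta^{-2}d$. The two Fourier coefficients in (6) therefore differ by at most $(4\|s\|_2\eta^{-2}+\eta^{-1})d$, and the first has modulus at most $\|s\|_2/\eta$. The two factors $X_k^{-1/2}$ are at most one and differ by at most $2\eta^{-2}d$. This proves (a).

For (b), put $b=ra$ and approximate $b$ by $1-z$ times the Fourier partial sums of $b/(1-z)$. Conjugation is continuous on $C^\infty$. Hence the outer functions and reflection coefficients of the corresponding chains converge in $C^\infty$. The estimates just proved give the remaining limits. □

Part (a) of the next lemma stays useful however close $|r|$ is to one. Its proof follows the trace formulas of Gesztesy and Simon [6].

**Lemma 5.** *Let $r\in\mathcal R$.*

(a) $\displaystyle|S_k(r)|\le\frac12\int_0^\pi\frac{|r|}{|1-z|}\,d\omega$ *for all $k$.*

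(b) *$S_k(r)=S_{-k-1}(\tilde r)$, where $\tilde r=-\bar r\,\bar a/a$.*

(c) *For compact $J\subset(0,\pi)$ and $\eta,\delta>0$ there is $t>0$, independent of $r$, with the following property. If $r$ is supported in $J$, $|r|\le1-\eta$ and $\sup_k\gamma_k^2\le4t$, then $\sup_k|S_k|\le\delta$.*

*Proof.* By Lemma 4(b), it suffices to prove (a) and (b) for chains with $S_\infty=0$. Part (b) is then the reversal of the chain.

For (a), put
$$A_+(\zeta)=\zeta f_{k+1}(\zeta^2),\quad A_-(\zeta)=-\zeta g_k(\zeta^2),\quad Y_\pm=\frac{1-A_\pm}{1+A_\pm},\quad W=\frac{Y_++Y_-}2.$$
The function $W$ is analytic with positive real part on the closed disk, and $W(0)=1$. Since $A_\pm(1)=-\tanh S_k$, we have $W(1)=e^{2S_k}$. For $|\zeta|=1$, formula (3) gives
$$|r(\zeta^2)|=\Big|\frac{A_+-\bar A_-}{1-A_+A_-}\Big|=\Big|\frac{Y_+-\bar Y_-}{Y_++Y_-}\Big|\ge\frac{|\operatorname{Im}W|}{|W|}\ge\frac2\pi|\arg W|.$$
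The conjugate function formula for $\log W$ now yields
$$2|S_k|=\Big|\frac1\pi\int_0^\pi\arg W(e^{i\vartheta})\cot\frac\vartheta2\,d\vartheta\Big|\le\frac12\int_0^{\pi/2}|r(e^{2i\vartheta})|\Big(\cot\frac\vartheta2+\tan\frac\vartheta2\Big)d\vartheta.$$
With $\omega=2\vartheta$, the right side equals $\int_0^\pi|r|/|1-z|\,d\omega$.

For (c), Runge's theorem gives a real polynomial $u$ with $|u-1/(1-z)|\le\delta\eta/2$ on $J$. By (6),
$$|S_k|\le|\widehat{sx_k}(k)|\le\delta/2+|\langle y_k,u\rangle|.$$
For chains, (4) gives $|g_k|\le|\gamma_k|+|z||g_{k-1}|$. Therefore, for $|z|\le1/2$,
$$|y_k(z)|\le2\sup_j|\gamma_j|\,|x_k(z)|\le4\sup_j|\gamma_j|\,\|x_k\|_2.$$
This extends to $\mathcal R$ by Lemma 4(b). Cauchy's estimate gives $|\hat y_k(i)|\le2^{i+2}\eta^{-1}\sup_j|\gamma_j|$. Since $u$ is a fixed polynomial, (c) follows. □

We now return to mirrors. Let $0<\epsilon\le1$. A chain is an *$\epsilon$-plate with phase $\Theta$* if $|b|\le\epsilon$ and $|\bar a/a-e^{i\Theta}|\le\epsilon$ on $K$. Since $a$ is outer,
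$$\frac{\bar a}a=e^{i\mathcal Ch},\qquad h=\log|a|,\qquad\mathcal Ch(\omega)=\frac2\pi\,\mathrm{p.v.}\!\int_0^\pi\frac{\sin\omega}{\cos\omega-\cos t}\,h(t)\,dt.\tag{7}$$

**Lemma 6.** *Let the indices be matched, and let $n_*,\delta>0$ satisfy $n_*e^{\pm2\delta}\in(n_1,n_2)$. Suppose that we are given*

- *an $\epsilon$-plate with phase $\Theta_1$, supported in $[0,D]$, that leads from $n_0$ to $n_*$ through indices in $[n_1,n_2]$;*
- *an $\epsilon$-plate with phase $\Theta_2$, supported in $[0,D]$, with $\sup_k|S_k|\le\delta$ and $S_\infty=0$;*
- *a function $r\in\mathcal R\cap z^{-P}H^\infty$ with $\sup_k|S_k(r)|\le\delta$.*

*Then for all targets and all $T\ge T_1=2D+P+2$,*
$$E_T(\phi)\le\|e^{i(\Theta_1+\Theta_2)}r-\phi\|_K+12\epsilon.$$

*Proof.* If $|v|\le1$ and $|b|\le1$, expression (3) differs from $\bar av/a$ by at most $2|b|/(|a|-|b|)\le5|b|$. So on $K$ a plate multiplies $v$ by $e^{i\Theta}$, up to an error $6\epsilon$.

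Approximate $r$ by a chain as in Lemma 4(b). Place the plates on $[0,D]$ and $[D+1,2D+1]$, and shift this chain by $T_1$. For a close enough approximation, all indices lie in $[n_1,n_2]$. The reflection coefficient differs on $K$ from $z^{T_1}e^{i(\Theta_1+\Theta_2)}r$ by at most $12\epsilon$ plus an arbitrarily small amount. A front layer of index $n_0$ supplies the further delay $T-T_1$.

Connect the last index $n_*$ to $n_s$ by $m$ equal coefficients $\gamma=O(1/m)$. For $\omega\in K$, the disk automorphism $v\mapsto(\gamma+zv)/(1+\gamma zv)$ has a fixed point of size $O(1/m)$. Since it is a hyperbolic isometry, all iterates of $0$ have size $O(1/m)$. The effect of this connection therefore tends to zero uniformly on $K$.

Finally, replace the intermediate indices by thin alternating layers of $n_1$ and $n_2$, so that $n^2$ converges weakly*. Apply the Arzelà–Ascoli theorem to the Volterra form of $u''+\omega^2n^2u=0$. The Cauchy data at $0$, and hence the reflection coefficients, converge uniformly on $K$. □

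## 4 Approximation by mirrors, continuous targets

Our main result is the following.

**Theorem 7.** *The following statements are equivalent.*

(a) *$n_0,n_s\in[n_1,n_2]$.*

(b) *For every $\epsilon>0$ there is $T_0$, depending only on $\epsilon$, $K$ and the indices, such that*
$$\tau_{T+T_0}(\phi)\le E_{T+T_0}(\phi)\le\tau_T(\phi)+\epsilon$$
*for every target $\phi$ and every $T\ge0$.*

(c) *$\lim_{T\to\infty}E_T(\phi)=0$ for every target.*

(d) *$\inf_{T\ge0}E_T(\phi)=0$ for every target.*

In particular, for matched indices a single $T_0$ serves all $f\in\mathcal S$ that are continuous on $K$: some mirror satisfies $\|R_n-e^{i\omega T_0}f\|_K\le2\epsilon$.

The proof of (b) has three parts.

- Lemma 8 gives a compact family of phases, independent of $r$, one of which makes the profile of $r$ small at every depth.
- Lemma 9 realizes this family by plates of small contrast, up to one common additional phase.
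- We divide $f$ by the phase of a plate and restore causality by a delay. Compactness makes this delay independent of $f$.

Flattening a linear Fourier sum by random phases is classical [11]. Here the profile depends nonlinearly on $r$, and there is no bound on the number of depths to be controlled. The monotonicity of $X_k$ reduces them to boundedly many, as in the Glivenko–Cantelli theorem.

**Lemma 8.** *Let $J\subset(0,\pi)$ be compact and $\eta,\delta>0$. There are real functions $\chi_1,\dots,\chi_m\in C_c^\infty(0,\pi)$ with the following property. For every $r\in\mathcal R$ supported in $J$ with $|r|\le1-\eta$, there is $\alpha\in[0,2\pi]^m$ such that*
$$\sup_k|S_k(r_\alpha)|\le\delta,\qquad\text{where }\ r_\alpha=re^{-i\Theta_\alpha},\quad\Theta_\alpha=\sum_j\alpha_j\chi_j.$$

*Proof.* Divide $(0,\pi)$ into $m$ equal intervals $I_j$. Choose $\chi_j\in C_c^\infty(I_j)$ with $0\le\chi_j\le1$, equal to one except on a fraction $1/m$ of $I_j$. Let $\alpha$ be uniformly distributed.

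*Step 1: Concentration at one depth.* Put $Q_p(r)=\langle H_k^p1,1\rangle$. This is a homogeneous polynomial of degree $p$ in $r$. Its derivative in the direction $\dot r$ is $\widehat{\dot rG_p}(k)$, where
$$G_p=\sum_{i+j=p-1}(H_k^i1)(H_k^j1).$$
By M. Riesz's theorem, $H_k$ is bounded on $H^4$, uniformly in $k$ and in $|r|\le1$. Hence $\|G_p\|_2\le C_p$, with $C_p$ depending only on $p$. Thus $Q_p$ is $C_p$-Lipschitz in the $L^2$ norm on $\{|r|\le1\}$. Moreover, by Cauchy–Schwarz,
$$\sum_j|\partial_{\alpha_j}Q_p(r_\alpha)|^2\le\sum_j\Big(\frac1\pi\int_{I_j}|G_p|\,d\omega\Big)^2\le\frac{C_p^2}m.$$
The Poincaré inequality on $[0,2\pi]^m$ has constant $4$ in every dimension. So $Q_p(r_\alpha)$ has standard deviation at most $2C_pm^{-1/2}$.

Let $\alpha'$ be obtained by adding $\pi$ to each coordinate modulo $2\pi$. It has the same distribution as $\alpha$, and $\|r_\alpha+r_{\alpha'}\|_2\le2m^{-1/2}$. For odd $p$ this gives $|\mathbb EQ_p(r_\alpha)|\le C_pm^{-1/2}$.

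Now $X_k$ is the sum of the $Q_p$ over even $p$, while $y_k(0)$ is the sum over odd $p$. Also $|Q_p|\le(1-\eta)^p$. The quantities belonging to $r_\alpha$ therefore satisfy
$$\operatorname{Var}X_k\le\sigma_m^2,\quad\mathbb E\,y_k(0)^2\le\sigma_m^2,\qquad\sigma_m=\sum_{p\ge1}\min\{3C_pm^{-1/2},(1-\eta)^p\}.\tag{8}$$
The number $\sigma_m$ is independent of $k$ and $r$, and tends to zero as $m\to\infty$.

*Step 2: All depths at once.* By (4), (6) and Lemma 4(b),
$$\gamma_k^2\le X_k-X_{k-1}=y_k(0)^2/X_k\le y_k(0)^2.\tag{9}$$
So $X_k$ is nondecreasing with values in $[1,1/\eta]$. The limits $X_{\pm\infty}$ exist and obey the same variance bound.

Take $t$ from Lemma 5(c) and assume $\sigma_m^2\le t$. By (8) and (9), the increments of $\mathbb EX_k$ are at most $t$. Put $k_0=-\infty$. Let $k_{i+1}$ be the first integer at which $\mathbb EX_k\ge\mathbb EX_{k_i}+t$, and stop with $k_{i+1}=+\infty$ if there is none. This produces at most $2+1/(t\eta)$ points, and
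$$\mathbb EX_{k_{i+1}}-\mathbb EX_{k_i}\le2t.$$

Choose $m$ so large that also $(2+1/(t\eta))\sigma_m^2<t^2$. By Chebyshev's inequality, there is an $\alpha$ with $|X_{k_i}-\mathbb EX_{k_i}|\le t$ for all $i$. For $k_i<k\le k_{i+1}$, monotonicity and (9) then give
$$\gamma_k^2\le X_{k_{i+1}}-X_{k_i}\le4t.$$
Lemma 5(c) completes the proof. □

**Lemma 9.** *Let $\{\Theta_\alpha\}$ be a compact family of real functions in $C(K)$, and let $\epsilon\in(0,1]$, $\delta>0$. There are an integer $D$ and a smooth real function $\Theta_*$ on $(0,\pi/2)$ with the following property. For every $\alpha$ there is an $\epsilon$-plate with phase $\Theta_*+\Theta_\alpha$, supported in $[0,D]$, with $\sup_k|S_k|\le\delta$ and $S_\infty=0$.*

*Proof.* Let $w=\min(\delta,1)$ and $I=(\pi-w,\pi)$. We claim that the functions $\mathcal Ch$, for real $h\in C_c(I)$, are dense in the real space $C(K)$. Suppose that a real measure $\nu$ on $K$ annihilates them. Then
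$$\int_K\frac{\sin\omega}{\cos\omega-\xi}\,d\nu(\omega)$$
vanishes for $\xi\in\cos I$, hence for all complex $\xi\notin\cos K$. Uniqueness for Cauchy transforms of measures on the line gives $\nu=0$, proving the claim.

By compactness, there are finitely many $h_i\in C_c(I)$ such that every $\Theta_\alpha$ is within $\epsilon/2$ of some $\mathcal Ch_i$. Put
$$h_*=\max_i|h_i|,\qquad\Theta_*=\mathcal Ch_*,\qquad b^{(i)}=\big(e^{2(h_*+h_i)}-1\big)^{1/2}.$$
Approximate $b^{(i)}$ uniformly by a function in $C_c^\infty(I)$. Then approximate that function in $C^\infty$ by a real Laurent polynomial vanishing at $z=1$. Both steps change the phase (7) on $K$ by arbitrarily little, and the resulting polynomial is arbitrarily small on $K$.

Lemma 5(a) bounds $|S_k|$ for the corresponding chain by $w/2$ plus an arbitrarily small term. Shift these finitely many chains into a common interval $[0,D]$. □

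*Proof of Theorem 7.* Assume (a) and let $0<\epsilon<1$. Choose $n_*\in(n_1,n_2)$ so close to $n_0$ that the single interface from $n_0$ to $n_*$ is an $\epsilon$-plate with phase $0$. Choose $\delta$ as in Lemma 6. Fix a smooth $\chi$ with $0\le\chi\le1$, equal to one on $K$ and with compact support $J\subset(0,\pi/2)$.

Apply Lemma 8 with $\eta=\epsilon$ and with $\delta/2$ in place of $\delta$. Then apply Lemma 9 to the resulting family. None of these choices involves the target.

By [13, Theorem 11 and Corollary 16], the value of (H) is unchanged if we take the infimum over those $f\in\mathcal S$ that are polynomials in $(1+i\omega)/(1-i\omega)$. Take such an $f$. All its derivatives are bounded on $\mathbb R$. Lemma 8 gives an $\alpha$ such that
$$r=(1-\epsilon)\chi f\,e^{-i(\Theta_*+\Theta_\alpha)}\in\mathcal R\qquad\text{satisfies}\qquad\sup_k|S_k(r)|\le\delta/2.$$

It remains to restore causality. Let $u_\alpha\in C_c^\infty(\mathbb R)$ be the real symmetric function that equals $(1-\epsilon)\chi e^{-i(\Theta_*+\Theta_\alpha)}/(1-e^{i\omega})$ on $J$ and vanishes at all other $\omega\ge0$. Then $s=r/(1-z)$ is the $2\pi$-periodization of $u_\alpha f$. Write $u_\alpha=\int\check u_\alpha(t)e^{i\omega t}dt$ and put
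$$u_{\alpha,P}=\int\vartheta(t+P)\,\check u_\alpha(t)\,e^{i\omega t}\,dt,$$
where $\vartheta$ is smooth and real, vanishes for $t\le0$, and equals one for $t\ge1$. As $P\to\infty$, we have $u_{\alpha,P}\to u_\alpha$ in the Schwartz space, uniformly in $\alpha$.

The periodization $s^+$ of $u_{\alpha,P}f$ is smooth and lies in $z^{-P}H^\infty$. Since $|f|\le1$,
$$\|s-s^+\|_\infty\le\sup_\omega\sum_{j\in\mathbb Z}|u_\alpha-u_{\alpha,P}|(\omega+2\pi j)\longrightarrow0$$
uniformly in $f$ and $\alpha$. The norm $\|s\|_2$ is bounded in terms of $J$. By Lemma 4(a), we can therefore fix an integer $P$, independent of $f$, such that $r^+=(1-z)s^+$ satisfies
$$\|r^+-r\|_\infty\le\epsilon/2,\qquad\sup_k|S_k(r^+)|\le\delta.$$

With $T_0=2D+P+2$, Lemma 6 gives $E_{T_0}(\phi)\le\|f-\phi\|_K+14\epsilon$. Taking the infimum over $f$, we obtain $E_{T_0}(\phi)\le\tau_0(\phi)+14\epsilon$. Applied to the target $e^{i\omega T}\phi$, this proves (b).

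Assume (b). Extend $\phi$ to a real symmetric function in $C_c(\mathbb R)$ bounded by one. Its Fejér means $\phi_T$ converge uniformly to it and satisfy $e^{i\omega T}\phi_T\in\mathcal S$. Hence $\tau_T(\phi)\to0$, and (c) follows. Clearly (c) implies (d), and (d) implies (a) by Theorem 1(b). □

For incidence from air, Theorem 1(c) gives a positive error floor at large delays. For a matched substrate, that floor is at most twice the residual reflection $E_0(0)$ of the best antireflection coatings.

**Corollary 10.** *If $n_s\in[n_1,n_2]$ and $n_0$ is arbitrary, then $\limsup_{T\to\infty}E_T(\phi)\le2E_0(0)$ for every target.*

*Proof.* By (2), a mirror with reflection coefficient $R$ acts on a structure behind it by
$$v\mapsto\frac{R+\lambda v}{1+\bar R\lambda v},$$
where $v$ is taken relative to $n_s$, and $\lambda\in C(K)$ is unimodular. For $|v|=1$, the distance of this expression from $\lambda v$ is $2|\sin\arg(1+\bar R\lambda v)|\le2|R|$. The bound extends to $|v|\le1$ by the maximum principle. Theorem 7(c), with ambient index $n_s$, lets us take $v$ arbitrarily close to $e^{i\omega T}\bar\lambda\phi$ for large $T$. □

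## 5 Approximation by mirrors, analytic targets

The usual design targets consist of reflecting bands with polynomial phase and, possibly, transparent windows. The next theorem covers them.

**Theorem 11.** *Let the indices be matched. Let $\phi$ be holomorphic near $K$, and suppose that on each component of $K$ either $|\phi|\equiv1$ or $|\phi|<1$. Then there are $c,C>0$ such that*
$$E_T(\phi)\le Ce^{-cT},\qquad T\ge0.$$
*For $\phi=e^{i\beta\omega^2}$ with real $\beta\ne0$, there are also $c',C'>0$ with $E_T(\phi)\ge\tau_T(\phi)\ge c'e^{-C'T}$.*

We replace the random phase by a strongly convex one. At a given depth, only a narrow set of frequencies then matters, and Lemma 5(a) applies. This localization is modelled on the nonlinear steepest descent method of Deift and Zhou [1]. We need it while $1-|r|$ is exponentially small.

For a compact set $F$, a number $w>0$ and an integer $M\ge2$, there is a smooth $\chi$ with $0\le\chi\le1$, equal to one on $F$ and supported in its $w$-neighbourhood, such that
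$$|\chi^{(j)}|\le(C_0M/w)^j,\qquad j\le M.$$
Here $C_0$ is absolute. One obtains $\chi$ by convolving an indicator function with $M$ narrow bumps [8, Section 1.4]. We call $\chi$ an $(M,w)$-cutoff.

**Lemma 12.** *For $w,y_*>0$ there is $C_1$ with the following property. Let $\chi$ be an $(M,w)$-cutoff supported in a finite union $F\subset(0,\pi)$ of compact intervals. Let $U$ be continuous on $F+i[0,y_*]$ and holomorphic inside, with $|U(\omega+iy)|\le Be^{-\lambda y}$ for some $\lambda\in\mathbb R$. Then*
$$\sum_{l\in\mathbb Z,\ l\le\lambda-C_1M}\Big|\int\chi Ue^{-il\omega}\,d\omega\Big|\le Be^{-M}.$$

*Proof.* Put $Q=C_0M/w$ and $\tilde\chi=\sum_{j<M}\chi^{(j)}(\omega)(iy)^j/j!$. Then
$$|\tilde\chi|\le e^{Qy},\qquad|(\partial_\omega+i\partial_y)\tilde\chi|\le Q^My^{M-1}/(M-1)!.$$
Integrate $(\partial_\omega+i\partial_y)(\tilde\chi Ue^{-il(\omega+iy)})$ over $F+i[0,y_*]$. For $l<\lambda$ this gives
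$$\Big|\int\chi Ue^{-il\omega}d\omega\Big|\le\pi B\Big(e^{(Q-(\lambda-l))y_*}+\Big(\frac Q{\lambda-l}\Big)^M\Big).$$
The sum of the bracket over $\lambda-l\ge C_1M$ is at most
$$\frac{e^{-(C_1-C_0/w)My_*}}{1-e^{-y_*}}+(1+2C_1)\Big(\frac{C_0}{wC_1}\Big)^M.$$
For large $C_1$, this is at most $e^{-M}/\pi$ for all $M\ge2$. □

Our two plates are the classical maximally flat transformer and the Butterworth filter. Put $\underline\omega=\frac12\min K$ and $I_0=[\underline\omega,\pi/2]$.

**Lemma 13.** *Let $n_0\in[n_1,n_2]$.*

(a) *There is $n_*\in(n_1,n_2)$ such that, for all large $D$, some $Ce^{-cD}$-plate supported in $[0,D]$ leads from $n_0$ to $n_*$ through indices in $[n_1,n_2]$. Its phase $\Theta_1$ is holomorphic, with $|\Theta_1|\le C$, on a fixed complex neighbourhood of $I_0$.*

(b) *For $0<w\le1$ and all large $D$, there is a $Ce^{-cD}$-plate supported in $[0,D]$ with $\sup_k|S_k|\le w$ and $S_\infty=0$. Its phase $\Theta_2$ is holomorphic, with $|\Theta_2|\le CD$, on a fixed complex neighbourhood of $I_0$. Moreover, $\Theta_2''\ge cD$ on $I_0$.*

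*Both phases are real on $I_0$, and the constants do not depend on $D$.*

*Proof.* (a) Take $b=q((1+z)/2)^D$ with $q>0$ small and independent of $D$. In the norm $\|u\|_A=\sum_l|\hat u(l)|$ we have $\|b\|_A=q$ and $\|\log(1+|b|^2)\|_A=O(q^2)$. Hence $\|1/a-1\|_A=O(q^2)$, and the Neumann series gives $\|x_k-1\|_A=O(q^2)$. By (5),
$$\sinh S_k=\sum_{l\le k}\hat b(l)+O(q^3).$$
This shows that $S_k\le2q$ for all $k$, and that $S_k\ge0$ for $k>D/2$.

The binomial coefficients increase up to $D/2$. So for $l\le D/2$ we have $\hat r(l)=\hat b(l)(1+O(q^2))\ge0$. For $k\le D/2$, the matrix $H_k$ and the coefficients of $x_k$ are therefore nonnegative, and (5) again gives $S_k\ge0$.

Thus $0\le S_k\le2q$ for all $k$, and $S_\infty=\operatorname{arsinh}q$ does not depend on $D$. If $n_0>n_1$ we use this chain, and if $n_0=n_1$ we use its negative.

The function $h=\frac12\log(1+|b|^2)$ is uniformly bounded, and it is exponentially small in $C^1[\underline\omega/2,\pi]$. By (7), we may take $\Theta_1=\mathcal C(h\mathbf 1_{[0,\underline\omega/2]})$.

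(b) Take
$$b=\Big(\frac{1-z}{2\cos(w/4)}\Big)^D,\qquad|b|=\Big(\frac{\sin(\omega/2)}{\cos(w/4)}\Big)^D.$$
Both $b/(1-z)$ and $h$ are exponentially small in $C^1[0,\pi-w]$. Lemma 5(a) gives $|S_k|\le w/2+o(1)$, and we may take $\Theta_2=\mathcal C(h\mathbf 1_{[\pi-w,\pi]})$.

We have $h\ge0$ and $cD\le\int_{\pi-w}^\pi h\le CD$. For $\xi=-\cos t\in(0,1]$ and $\omega\in I_0$,
$$\partial_\omega^2\,\frac{\sin\omega}{\cos\omega+\xi}=\frac{(2+\xi\cos\omega-\xi^2)\sin\omega}{(\cos\omega+\xi)^3}\ge\frac{\sin\underline\omega}8.$$
The assertions on $\Theta_2$ follow. □

*Proof of Theorem 11.* Take $n_*$ from Lemma 13(a) and $\delta$ as in Lemma 6. Fix $w\le\min(\delta,1)$ so small that $\phi$ is holomorphic near the closed $w$-neighbourhood $J\subset I_0$ of $K$, with $|\phi|\le1$ on $J$. Step 3 imposes one more smallness condition on $w$, which involves only $K$ and $\delta$.

For a large integer $N$, put $M=5N$, $D=AN$ and $\rho=1-e^{-N}$. The integer $A$ is fixed below. Let $\Theta=\Theta_1+\Theta_2$ come from Lemma 13, so that $\Theta''\ge cD$ on $I_0$ for large $D$. Let $\chi$ be an $(M,w)$-cutoff for $K$, and define
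$$r=\rho\chi\phi e^{-i\Theta}\in\mathcal R.$$
We estimate $S_k(r)$. All constants are independent of $k$ and $N$.

Since $\Theta''\ge cD$, there is $\omega_k\in I_0$ such that $\pm(\Theta'+k)\ge cwD$ on
$$K_\pm=\{\omega\in K:\pm(\omega-\omega_k)\ge w\}.$$
We also have $\operatorname{Im}\Theta(\omega+iy)=y\Theta'(\omega)+O(Dy^2)$. So there are $c_1,y_*>0$, independent of $D$, with
$$|e^{\pm i\Theta(\omega+iy)}|\le e^{-y(c_1D\mp k)},\qquad\omega\in K_\pm,\quad0\le y\le y_*.\tag{10}$$

Put $\phi^\#(\omega)=\overline{\phi(\bar\omega)}$. Decrease $y_*$ so that $\phi$ and $\phi^\#$ are holomorphic near $J+i[0,y_*]$, and so that $\sup|\phi\phi^\#|<1$ above the components of $K$ on which $|\phi|<1$. Above the other components, $\phi\phi^\#\equiv1$. Now fix $A$ with $c_1A\ge5C_1$.

Choose $(M,w)$-cutoffs $\chi_\pm$, supported in $K_\pm$, that equal one at distance at least $w$ from the complement of $K_\pm$. They may be zero.

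*Step 1: Removing the frequencies reflected behind depth $k$.* Put $r_1=(1-\chi_-)r$. Apply Lemma 12 on $K_-$ to $U=\rho\phi e^{-i\Theta}/(1-z)$. By (10) we may take $\lambda=k+c_1D$. This gives $d_k(\chi_-r/(1-z))\le Ce^{-M}$. By Lemma 4(a),
$$|S_k(r)-S_k(r_1)|\le Ce^{3N-M}.$$

*Step 2: Removing the frequencies reflected in front of depth $k$.* Lemma 5(b) gives $S_k(r_1)=S_{-k-1}(\tilde r_1)$. Let $a$ be the outer function belonging to $r_1$. On $K_+$,
$$\tilde r_1=-\frac{\bar r_1}{a^2(1-|r_1|^2)}=-\frac{\rho\,\phi^\#e^{i\Theta}}{a^2(1-\rho^2\phi\phi^\#)}.$$
Since $|a|\ge1$ in the disk, the last expression extends holomorphically above $K_+$. By (10), its modulus there is at most $Ce^Ne^{-y(c_1D-k)}$. Lemma 12 gives
$$d_{-k-1}\big(\chi_+\tilde r_1/(1-z)\big)\le Ce^{N-M}.$$
For $r_2=(1-\chi_+)\tilde r_1$, Lemma 4(a) therefore yields
$$|S_k(r_1)-S_{-k-1}(r_2)|\le Ce^{4N-M}.$$

*Step 3: The remaining frequencies.* The function $r_2$ vanishes except within $w$ of an endpoint of a component of $K$, or within $2w$ of $\omega_k$. It is also supported in $I_0$. Lemma 5(a) gives $|S_{-k-1}(r_2)|\le C_Kw$, where $C_K$ depends only on $K$. We require $C_Kw\le\delta/2$. Altogether,
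$$\sup_k|S_k(r)|\le\delta/2+Ce^{-N}.$$

*Step 4: Causality.* On all of $J+i[0,y_*]$, the function $U$ from Step 1 satisfies $|U|\le Ce^{CDy}$. By Lemma 12, there is an integer $P\le CN$ such that $s=r/(1-z)$ satisfies $\sum_{l<-P}|\hat s(l)|\le Ce^{-M}$. Put
$$r^+=(1-z)\sum_{l\ge-P}\hat s(l)z^l.$$
For large $N$ we have $|r^+|\le1-e^{-N}/2$, and Lemma 4(a) gives $\sup_k|S_k(r^+)|\le\delta$. Lemma 6 now shows that $E_T(\phi)\le Ce^{-cN}$ for all $T\ge CN$. This proves the upper bound.

For the lower bound, choose $y>0$ with $\sin(\beta y^2)\ne0$. Take an upper half-disk centred at $0$ that contains $iy$ and has $K$ in its diameter. For $f\in\mathcal S$, the function $F=f-e^{i\omega T+i\beta\omega^2}$ is bounded there uniformly in $f$ and $T\ge0$. Since $f(iy)$ is real,
$$|F(iy)|\ge e^{-yT}|\sin(\beta y^2)|.$$
The two-constants theorem on the half-disk gives $\|F\|_K\ge c'e^{-C'T}$. □

A thickness of order $\log(1/\epsilon)$ is already needed for reflectance $1-\epsilon$; see Lemma 2(b), and [9] for explicit constants. In the $L^2$ sense, prescribing an analytic phase as well costs only a constant factor.

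**Corollary 14.** *Let the indices be matched, and let $\phi$ be holomorphic near $K$ with $|\phi|=1$ on $K$. Let $L(\epsilon)$ be the infimum of the thicknesses of mirrors with $\|R_n-e^{i\omega T}\phi\|_{L^2(K)}\le\epsilon$ for some $T\ge0$. Then, for small $\epsilon$,*
$$c\log(1/\epsilon)\le L(\epsilon)\le C\log(1/\epsilon).$$

*Proof.* The lower bound follows from Lemma 2(b).

For the upper bound, let $J$ be a small closed $w$-neighbourhood of $K$, and let $T=M\ge2$ be an integer. Put $\psi=e^{i\omega T}\phi$. Theorem 11, applied on $J$, gives a mirror with $|R-\psi|\le Ce^{-cT}$ on $J$. If it is thicker than $L=(1+C_1)T/(2n_1)$, replace everything beyond $L$ by the substrate. Call the resulting reflection coefficient $R_L$.

By (2), we have $R-R_L\in e^{2i\omega n_1L}H^\infty$, so $|R-R_L|\le2e^{-2n_1L\operatorname{Im}\omega}$. Let $\chi$ be an $(M,w)$-cutoff for $K$. Apply Lemma 12 to $U=(R-R_L)e^{-i\omega T}\phi^\#$ with $\lambda=C_1M$. The term $l=0$ gives $|\int\chi(R-R_L)\bar\psi\,d\omega|\le Ce^{-T}$. Since $|R_L|\le1=|\psi|$ on $J$,
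$$\int_K|R_L-\psi|^2d\omega\le2\int\chi\,\big(1-\operatorname{Re}(R_L\bar\psi)\big)\,d\omega\le2\int\chi|R-\psi|\,d\omega+Ce^{-T}\le Ce^{-cT}.$$
Take $T$ of order $\log(1/\epsilon)$. □

## 6 Concluding Remarks

For matched indices, causality, passivity and real symmetry describe the range of two-material mirrors on a band, up to an error $\epsilon$ and a delay that does not depend on the target. By Theorem 1(b), the error cannot be zero for all targets at any finite delay.

Formula (2) also holds at a fixed oblique angle and polarization, with admittances in place of indices, provided that no medium is evanescent. The results therefore carry over to that setting. Matching the ambient medium is the purpose of back-side coating [10] and of Brewster incidence [14]. Theorem 7 identifies the exact matching condition for universality, and Theorem 1(c) shows that additional layers and a long delay cannot replace it.

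Several questions remain open. We have not bounded the number of layers, and the thickness is bounded only in Corollary 14. The proof of Theorem 7 gives no useful estimate of $T_0(\epsilon)$, and we do not know whether $O(\log(1/\epsilon))$ suffices for all targets at once. We have also not determined $E_T(\phi)$ at a fixed delay, or the exact error floor for unmatched indices.
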